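# One Hierarchy for All Possible Worlds: Clustering Uncertain Data Against Hindsight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for clustering uncertain data are usually measured against the best fixed set of centers. An observer who sees the realized data before clustering it can do unboundedly better. We ask whether this advantage survives if we fix a *hierarchy* of clusters in advance, and decide afterwards only the level at which to cut it.

For $k$-center it shrinks to a constant factor. Suppose that points appear independently with given probabilities, or are drawn independently from a common distribution. In any metric space, we deterministically construct one hierarchy such that, for every $k$ and $r$, its $k$-cluster cut has radius above $96r$ with probability no greater than the probability that the hindsight optimum exceeds $r$. Thus every quantile is preserved, however extreme. The proof rests on a new stochastic inequality between the packing number of a random sample and the number of occupied cells of a fixed partition. This inequality also gives a deterministic 12-approximation to every quantile of the hindsight optimum.

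When each point has its own distribution, we prove that no such hierarchy need exist, and give a bicriteria guarantee with $3k$ clusters. For $k$-median and $k$-means the guarantee is impossible even for independently appearing points on a line.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Hierarchical Clustering, Probabilistic Data, Stochastic Domination

## 1. INTRODUCTION

An uncertain data set describes a distribution over possible worlds, and there are two moments at which one might cluster it: before the world is revealed, or after. Cormode and McGregor [6] gave the first approximation algorithms for the former task. In their closing section they also define the expected cost of the latter, and note that it is a conservative lower bound. It can be very conservative. If a few sensors in a large network raise an alarm, then $k$ response teams placed in advance will probably be far from the alarms, whereas teams placed afterwards can stand next to them.

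This leaves open how much of the clustering really has to wait for the data. Suppose that we draw a map of nested districts beforehand, each with a designated center. When the world is revealed, we find the finest level at which at most $k$ districts are occupied, and use their centers. No distances are computed at that stage, and one map serves every world and every $k$. Our question is:

*Can a single hierarchy, chosen from the probabilities alone, compete with clustering each world optimally in hindsight?*

There is reason to doubt it. Any map separates some nearby locations, and a world containing two of them wastes a cluster. A single wasted cluster can raise the $k$-center cost by an unbounded factor, so every hierarchy has bad worlds. We show that independence nevertheless allows the probability of these worlds to be charged, without loss, to *other* worlds in which hindsight also does badly.

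**Expectations and Distributions.** We compare entire cost distributions. This implies a comparison of expectations, and it also addresses a planner's question: which radius suffices except with probability $\delta$? Plain sampling cannot answer this when $\delta$ is exponentially small. Our running times do not depend on $1/\delta$, and we assume no lower bound on the input probabilities.

### 1.1 Our results

Write $OPT_k$ for the optimal cost in the realized world and $H_k$ for the cost achieved by the hierarchy with $k$ clusters. We seek guarantees of the form

$$\Pr[H_{\beta k}>\alpha r]\le\kappa\,\Pr[OPT_k>r]\qquad\text{for all }k\ge1,\ r\ge0. \tag{1}$$

- **$k$-center.** For point probabilities, and for identically distributed points, we achieve (1) with $\alpha=96$ and $\beta=\kappa=1$ (Theorem 8). In the identically distributed case, the same hierarchy works for every number of points. The main step is the inequality of Theorem 5.

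- **General pdfs.** No constants $\alpha,\kappa$ are possible with $\beta=1$ (Theorem 9). A randomized algorithm achieves $(\alpha,\beta,\kappa)=(16,3,e)$ (Theorem 12).

- **$k$-median and $k$-means.** No constants $\alpha,\kappa$ are possible with $\beta=1$, even for point probabilities (Theorem 13).

- **The hindsight cost itself.** In the two models of Theorem 8, the mean and all quantiles of $OPT_k$ can be approximated deterministically within a factor 12 (Theorem 14).

Table 1 collects the bounds for hierarchies.

| Objective | Input | $\alpha$ | $\beta$ | $\kappa$ | Status |
|---|---|---|---|---|---|
| $k$-center | Point probability | 96 | 1 | 1 | Deterministic algorithm |
| $k$-center | Identical pdfs | 96 | 1 | 1 | Deterministic algorithm |
| $k$-center | Discrete pdfs | 16 | 3 | $e$ | Randomized algorithm |
| $k$-center | Discrete pdfs | any | 1 | any | Impossible |
| $k$-median, $k$-means | Point probability | any | 1 | any | Impossible |

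**Table 1: Guarantees of the form (1). The algorithms apply to any metric. The impossibility results hold on the line.**

## 2. RELATED WORK

The bicriteria algorithms of [6] for uncertain $k$-center were followed by constant factor approximations [13, 1] and by an approximation scheme for fixed $k$ and dimension [16]. Their benchmark is the best fixed set of centers. Ganesh, Maggs and Panigrahi [11] compare fixed centers with the optimum for each realized client set, at the price of an additive term proportional to the minimum regret.

For certain data, hierarchies that are 8-approximate for every $k$ were given by Dasgupta and Long [8] and by Charikar et al. [4]. Lin et al. [18] developed the general technique of nesting solutions at geometrically growing scales, which we use. Arutyunova and Röglin [2] showed that the best possible factor for the radius is $3+2\sqrt2$. These results concern one known point set, whereas our hierarchy must serve exponentially many.

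Random tree embeddings [10] need no knowledge of the point set, but they lose a logarithmic factor and control distances only in expectation. Independence is known to give constant factors, in expectation, for a priori tours [21] and Steiner trees [12]. We know of no earlier constant factor result of this kind for hierarchical $k$-center, even in expectation.

The closest work on hindsight costs is by Huang and Li [15]. They use the single-linkage hierarchy to locate quantities such as the closest pair distance within a factor linear in the number of locations, and then estimate *means* accurately by conditional sampling. They also show that threshold probabilities, such as the probability that the diameter is at most 1, are inapproximable in general metrics. We show that constant slack in the radius makes both tails of $OPT_k$ tractable.

Our main inequality compares a graph with a disjoint union of cliques. Such comparisons are known for counting independent sets, with clique sizes determined by vertex degrees [7, 20]. Here the cliques must be the cells of an actual partition of bounded radius. Our tools include the greedy algorithm of Charikar et al. [5] for $k$-center with outliers, the logarithmic weights with which it is applied in [6], and a majorization theorem of Wong and Yue [22].

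## 3. PROBLEM DEFINITIONS

We use the input model of [6]. There are independent random points $X_1,\dots,X_n$ in a metric space $(\mathcal X,d)$, each with finite support and each possibly absent. Let $p_{iv}=\Pr[X_i=v]$, and let $V$ be the set of locations having positive probability. Probabilities and distances within $V$ are rational, and $|V|\ge2$. We write $X\subseteq V$ for the random set of occupied locations, and $B(c,r)=\{v\in V:d(c,v)\le r\}$.

In the *point probability* case, each point has just one possible location. In the *identical pdf* case, all the $X_i$ have the same distribution.

*Definition 1.* The *hindsight cost* is the random variable
$$OPT_k=\inf_{C\subseteq\mathcal X,\ |C|\le k}\ \max_{x\in X}d(x,C).$$
The empty world has cost zero.

*Definition 2.* A *hierarchy* is a family of subsets of $V$, called clusters, that includes $V$ and all singletons, and in which any two clusters are nested or disjoint. Its cost $H_k$ in a world $X$ is found by covering $X$ with at most $k$ disjoint clusters and giving each a center, so as to minimize the largest distance from a present point to the center of its cluster.

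In every world $H_k\ge OPT_k$. Our lower bounds allow the full freedom of Definition 2. Our upper bounds use only the simple rule from the introduction, with centers in $V$ chosen in advance.

*Definition 3.* A hierarchy is *$(\alpha,\beta,\kappa)$-competitive* if it satisfies (1). A random hierarchy is drawn independently of the world, and the left side of (1) includes its randomness.

Integrating (1) over $r$ gives $\mathsf E[H_{\beta k}]\le\alpha\kappa\,\mathsf E[OPT_k]$.

We write $Z\le_{st}Z'$ if $\Pr[Z>z]\le\Pr[Z'>z]$ for all $z$. This order is preserved by mixtures and by sums of independent variables.

## 4. HIERARCHIES FOR UNCERTAIN K-CENTER

We first show what cannot be expected of a solution. We then reduce the problem to a single distance scale, and solve that problem.

### 4.1 Characteristics of the Problem

*Example 1.* Take $n$ points at mutual distance 1, each present with probability $p$. Any set of fewer than $n$ fixed centers has expected cost at least $p/2$. With hindsight, one center has cost zero unless two points appear, so $\mathsf E[OPT_1]\le n^2p^2$. As $p\to0$, even $n-1$ fixed centers are unboundedly worse than one center chosen afterwards. □

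Hierarchies have a weakness of their own. Let $\ell\ge2$ and $L=2\ell+1$, and consider the locations $0,1,\dots,L$ on the line. For $j\in[L]$, fix $z_j\in\{0,L\}$ at distance at least $\ell$ from both $j-1$ and $j$. Put $\Gamma_j=\{j-1,j,z_j\}$. Call $j$ *bad* for a hierarchy if every cluster containing two locations of $\Gamma_j$ contains $z_j$.

LEMMA 1. *Every hierarchy on a set $V\supseteq\{0,\dots,L\}$ has a bad index.*

PROOF. Let $F_j$ be the smallest cluster containing $j-1$ and $j$. Choose $j$ so that $F_j$ is maximal under inclusion. If $F_j$ contained exactly one of $i-1$ and $i$ for some $i\in[L]$, then $F_i$ would meet $F_j$ without lying inside it, and so would strictly contain it. Hence $F_j\supseteq\{0,\dots,L\}$, and $j$ is bad. □

*Example 2.* If $j$ is bad, the world $\Gamma_j$ has $OPT_2\le1$ and $H_2\ge\ell/2$. So no hierarchy is competitive world by world. Independence is also necessary for (1). If the world is $\Gamma_j$ for a uniformly random $j$, then $\Pr[OPT_2>1]=0$, while $\Pr[H_2\ge\ell/2]\ge1/L$. □

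### 4.2 Rewriting the Cost as a Count

A set is *$s$-separated* if its pairwise distances exceed $s$. Let $\mathrm{pack}_s(Y)$ be the largest size of an $s$-separated subset of $Y$. By the triangle inequality,

$$\mathrm{pack}_{2r}(X)>k\quad\Longrightarrow\quad OPT_k>r. \tag{2}$$

For a partition $P$ of $V$, let $\mathrm{occ}(P)$ be the number of cells that meet $X$. We say that $P$ has *radius at most $R$* if each cell lies in some ball $B(c,R)$ with $c\in V$. The next lemma adapts the nesting argument of [8, 18].

LEMMA 2. *Let $a\ge1$. Suppose that, given $s$ and a partition $Q$ whose cells have diameter at most $D$, we can find in polynomial time a (possibly random) coarsening $P$ of radius at most $as+D$ such that*
$$\Pr[\mathrm{occ}(P)>\beta k]\le\kappa\Pr[\mathrm{pack}_s(X)>k]\qquad\text{for all }k\ge1,$$
*where $\beta,\kappa\ge1$. Then we can find a $(16a,\beta,\kappa)$-competitive hierarchy in polynomial time.*

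PROOF. Let $r_0$ be one third of the least distance in $V$, and let $r_i=4^ir_0$. Let $P_0$ consist of singletons, and obtain $P_i$ from $P_{i-1}$ using $s=2r_i$. Stop at the first level $i^*$ for which $r_{i^*}$ is at least the diameter of $V$, and add the cluster $V$. The number of levels is logarithmic in the aspect ratio. By induction, $P_i$ has radius at most
$$2ar_i+2\cdot4ar_{i-1}=4ar_i .$$

If $r_{i-1}<r\le r_i$ with $1\le i\le i^*$, then $4ar_i<16ar$. Using (2),
$$\Pr[H_{\beta k}>16ar]\le\Pr[\mathrm{occ}(P_i)>\beta k]\le\kappa\Pr[\mathrm{pack}_{2r_i}(X)>k]\le\kappa\Pr[OPT_k>r].$$
If $r\le r_0$, then $H_{\beta k}>0$ implies $|X|>k$, which implies $OPT_k>r$ by (2). If $r>r_{i^*}$, the left side of (1) is zero. □

### 4.3 An Inequality for Random Packings

Fix $s\ge0$ and positive weights $w_v$ on $V$, and write $w(A)=\sum_{v\in A}w_v$. We compare the packing number of a sample drawn from $w$ with a balls-and-bins experiment.

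For a nonnegative vector $x$, let $M_t(x)$ be the number of nonempty bins after $t$ balls are thrown independently, with probabilities proportional to the entries of $x$. We set $M_0=0$, even for the empty vector. For vectors with equal sums, padded with zeros as needed, write $x\succeq y$ if for every $j$ the $j$ largest entries of $x$ sum to at least as much as those of $y$.

LEMMA 3 (Wong and Yue [22]). *If $x\succeq y$, then $M_t(x)\le_{st}M_t(y)$.*

PROOF. Up to reordering, $y$ is obtained from $x$ by finitely many steps, each of which moves two entries closer together and preserves their sum [19, Chapter 2]. For one step, condition on the balls that miss these two bins. Suppose $t'\ge1$ balls remain, and the bins have relative weights $\theta$ and $1-\theta$. At least one of the two is nonempty, and both are with probability $1-\theta^{t'}-(1-\theta)^{t'}$. This does not decrease as $\theta$ approaches $1/2$. □

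For $U\subseteq V$, let $f_U(j)$ be the largest weight of $U$ that can be covered by $j$ balls of radius $2s$ with centers in $V$. Let $h_U$ be the least concave function on the nonnegative integers with $h_U\ge f_U$. Then $h_U(0)=0$, and $h_U(j)=w(U)$ for $j\ge|U|$. The *profile* of $U$ is the vector
$$m(U)=\big(h_U(j)-h_U(j-1)\big)_{1\le j\le|U|}.$$
Its entries are nonnegative and nonincreasing, and they sum to $w(U)$. The profile is used only in the analysis and is never computed.

LEMMA 4. *If $A\subseteq U\cap B(c,2s)$ for some $c\in V$, then $m(U)\succeq\big(w(A),\,m(U\setminus A)\big)$.*

PROOF. For $j\ge1$, the $j$ largest entries on the right sum to
$$\max\{h_{U\setminus A}(j),\ w(A)+h_{U\setminus A}(j-1)\}.$$
Clearly $f_{U\setminus A}(j)\le h_U(j)$. One more ball covers $A$, so also $f_{U\setminus A}(j)\le h_U(j+1)-w(A)$. Both upper bounds are concave in $j$, so both hold with $h_{U\setminus A}$ in place of $f_{U\setminus A}$. The displayed maximum is therefore at most $h_U(j)$. □

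The next proof removes a region around the heaviest ball. A sample point near the edge of this region may block some weight outside it. But because the central ball is heaviest, the same point leaves at least as much weight *unblocked* in that ball. The chance of finding a second point there pays for the loss.

THEOREM 5. *Let $U\subseteq V$ be nonempty, and let $Y$ consist of $t$ independent draws from $U$ with probabilities proportional to $w$. Then*
$$M_t(m(U))\le_{st}\mathrm{pack}_s(Y).$$

PROOF. We use induction on $|U|$, for all $t$ at once. An empty subset receives no draws and contributes zero to each expression below. Choose $c\in U$ to maximize $w(U\cap B(c,s))$, and put
$$K=U\cap B(c,s),\qquad S=U\cap B(c,2s),\qquad U'=U\setminus S .$$
Every location of $K$ is at distance more than $s$ from every location of $U'$. Let $T'$ be the number of draws in $U'$. We claim that

$$\mathrm{pack}_s(Y)\ \ge_{st}\ I[Y\cap S\ne\emptyset]+M_{T'}(m(U')). \tag{3}$$

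Here $I$ denotes an indicator, and a term $M$ with a random subscript uses fresh throws. To prove (3), condition on which draws fall in the ring $S\setminus K$ and on their locations. The other draws are independent samples from $K\cup U'$.

*Case 1: the ring receives no draw.* Then
$$\mathrm{pack}_s(Y)\ge I[Y\cap K\ne\emptyset]+\mathrm{pack}_s(Y\cap U').$$
Conditioning further on $T'$ fixes the indicator, which equals $I[Y\cap S\neq\emptyset]$. The induction hypothesis for $U'$ now gives (3) in this case.

*Case 2: the ring receives a draw.* Let $u$ be the location of the first such draw, and put
$$A=U'\cap B(u,s),\qquad A^*=K\setminus B(u,s),\qquad U''=U'\setminus A .$$
By the choice of $c$,
$$w(K\cap B(u,s))+w(A)\le w(U\cap B(u,s))\le w(K),$$
and hence

$$w(A)\le w(A^*). \tag{4}$$

The location $u$, any one location of $A^*$, and any $s$-separated subset of $U''$ together form an $s$-separated set. Therefore
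$$\mathrm{pack}_s(Y)\ge1+I[Y\cap A^*\ne\emptyset]+\mathrm{pack}_s(Y\cap U'').$$

Condition on the number $T''$ of draws in $U''$. The last two terms are then independent. A fixed number of draws is distributed over $K\cup A$ in proportion to $w$, so by (4) the set $A^*$ is at least as likely to be hit as $A$. Apply the induction hypothesis to $U''$, and average over $T''$. This gives

$$\mathrm{pack}_s(Y)\ \ge_{st}\ 1+I[Y\cap A\ne\emptyset]+M_{T''}(m(U'')). \tag{5}$$

Now condition the right side of (5) on $T'$ instead. Each of the $T'$ draws in $U'$ falls in $A$ or in $U''$ in proportion to their weights, and the entries of $m(U'')$ sum to $w(U'')$. So the sum of the last two terms of (5) is distributed as $M_{T'}\big((w(A),m(U''))\big)$. Since $A\subseteq B(u,2s)$, Lemmas 3 and 4 show that this dominates $M_{T'}(m(U'))$. The indicator in (3) equals 1 here, so (3) holds in this case too.

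Averaging over the draws in the ring proves (3). Its right side is distributed as $M_t\big((w(S),m(U'))\big)$. Since $S\subseteq B(c,2s)$, Lemmas 3 and 4 show that this dominates $M_t(m(U))$. □

### 4.4 A Constant Factor Hierarchy

The profile need not be the weight vector of any partition. By Lemma 3, it suffices to find a partition whose weight vector majorizes it. The greedy algorithm of Charikar et al. [5] does so, because its choices do not depend on the number of balls allowed. We check that its guarantee survives when it has to respect an earlier partition.

LEMMA 6. *Given a partition $Q$ whose cells have diameter at most $D$, we can find a coarsening $P$ of radius at most $6s+D$ with $(w(E))_{E\in P}\succeq m(V)$. The algorithm takes polynomially many steps and accesses $w$ only by comparing weights of sets.*

PROOF. Start with $U=V$. While $U$ is nonempty, do the following.

1. Choose $c\in V$ to maximize the weight of $G=U\cap B(c,2s)$, breaking ties in a fixed order.
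2. Let $E$ be the union of the cells of $Q$ that lie in $U$ and meet $B(c,6s)$.
3. Output $E$ with center $c$, and remove it from $U$.

The radius bound is immediate. We show by induction on $j$ that, starting from any union $U$ of cells of $Q$, the first $j$ cells output (or all of them, if there are fewer) have total weight at least $f_U(j)$. This is trivial if $j=0$ or $U=\emptyset$.

Otherwise let $O_1,\dots,O_j$ be the intersections with $U$ of balls attaining $f_U(j)$, and let $O$ be their union. Let $G$ and $E$ be the sets of the first iteration. We claim that some index $i$ satisfies
$$w(O_i\setminus E)\le w(E\setminus O).$$
If $G$ meets some $O_i$, then $O_i\subseteq U\cap B(c,6s)\subseteq E$, and the left side is zero. If not, then $G\subseteq E\setminus O$, and $w(O_i)\le w(G)$ for every $i$.

Apply the induction hypothesis to $U\setminus E$, using the $j-1$ balls other than the $i$-th. The first $j$ cells have weight at least
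$$w(E)+w(O\setminus E)-w(O_i\setminus E)\ \ge\ w(E\cap O)+w(O\setminus E)=f_U(j).$$

Finally, the total weight of the $j$ *heaviest* cells of $P$ is concave in $j$ and is at least $f_V(j)$. It is therefore at least $h_V(j)$. □

THEOREM 7. *Consider point probabilities or identical pdfs. Given $s\ge0$ and a partition $Q$ whose cells have diameter at most $D$, we can find in deterministic polynomial time a coarsening $P$ of radius at most $6s+D$ such that*
$$\mathrm{occ}(P)\le_{st}\mathrm{pack}_s(X).$$

PROOF. Suppose first that $X$ is the set of locations of $t$ independent draws proportional to $w$. For the partition of Lemma 6, Lemma 3 and Theorem 5 give
$$\mathrm{occ}(P)\le_{st}M_t(m(V))\le_{st}\mathrm{pack}_s(X).$$
The partition does not depend on $t$, so the conclusion also holds when the number of draws is random.

For identical pdfs, take $w_v=\Pr[X_1=v]$ and let $t$ be the number of points present.

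For point probabilities, the locations are unoccupied independently, with probabilities $q_v<1$. If every $q_v$ is positive, take $w_v=-\ln q_v$ and let $t$ be Poisson with mean $w(V)$. The numbers of draws at the different locations are then independent Poisson variables, and $v$ is missed with probability $q_v$. So the set drawn has the distribution of $X$. Comparing weights amounts to comparing products of rationals, which takes polynomial time.

If some $q_v$ are zero, replace them by $\eta>0$. For all sufficiently small $\eta$, sets are compared first by their number of such locations and then by their remaining weight. Run the algorithm with this rule. Its output is valid for every small $\eta$, and the inequality passes to the limit $\eta\to0$. □

Applying Lemma 2 with $a=6$ gives our main result.

THEOREM 8. *For point probabilities or identical pdfs in any metric space, we can construct in deterministic polynomial time a hierarchy such that, for every $k$,*
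$$OPT_k\ \le\ H_k\ \le_{st}\ 96\cdot OPT_k .$$
*For identical pdfs, the hierarchy does not depend on $n$.*

### 4.5 General Density Functions

For fixed centers, results for point probabilities carry over to general pdfs with a constant loss [6]. The same is not true of Theorem 8.

THEOREM 9. *For all $\alpha,\kappa\ge1$, there are discrete pdfs on the line for which no hierarchy, deterministic or random, is $(\alpha,1,\kappa)$-competitive.*

PROOF. Use the triples $\Gamma_j$ of Section 4.1 with $\ell>2\alpha$. For a small $\epsilon>0$, put $a_j=\epsilon^{8^j}$. For each $j\in[L]$, create a group of three points, one for each location of $\Gamma_j$. Each point lies at that location with probability $a_j$, lies at its own *remote* location with probability $a_{j+1}$, and is otherwise absent. The remote locations are distinct positive multiples of $2L$.

By Lemma 1, some $j$ is bad with probability at least $1/L$ over the choice of hierarchy. Set $k=3j-1$.

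Consider the event that all points of earlier groups are remote and group $j$ occupies $\Gamma_j$. Its probability is
$$a_j^3\prod_{i<j}a_{i+1}^3\ \ge\ a_j^7 .$$
These points occupy $3j$ locations, so any cover by $k$ clusters puts two of them together. If one of the two is remote, they are at least $L$ apart. If both are in $\Gamma_j$ and $j$ is bad, their cluster contains $z_j$ and another location of $\Gamma_j$. In either case $H_k\ge\ell/2>\alpha$. Thus $\Pr[H_k>\alpha]\ge a_j^7/L$.

Now suppose that no point of group $j$ is remote and no point of a later group is present. Centers at $j$, at $z_j$, and at the at most $3(j-1)$ earlier points give cost at most 1. By the union bound,
$$\Pr[OPT_k>1]\le6La_{j+1}=6La_j^8 .$$
So (1) fails once $\epsilon<1/(6\kappa L^2)$. □

Extra clusters overcome this obstacle. Fix $s$, and consider the following procedure, which picks pairs $(i,v)$ without looking at the world. A pair is *live* if index $i$ has not been picked and $v$ is at distance more than $s$ from every picked location. Let $\mu_j$ be the sum of $p_{iv}$ over the pairs that are live after $j$ picks. While $\mu_j>0$, pick a live pair $(i,v)$ with probability $p_{iv}/\mu_j$. The procedure stops after at most $n$ picks, and we set all later $\mu_j$ to zero.

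Write $\pi_k(\mu)$ for the probability that a Poisson variable of mean $\mu$ exceeds $k$. The next proof uses exponential attenuation at random arrival times, a device from contention resolution [17].

LEMMA 10. $\Pr[\mathrm{pack}_s(X)>k]\ge\mathsf E[\pi_k(\mu_k)]$.

PROOF. Run the procedure in continuous time, waiting an exponential time of rate $\mu_j$ after $j$ picks. Since $\mu_0\ge\dots\ge\mu_k$, it makes more than $k$ picks by time 1 with probability at least $\mathsf E[\pi_k(\mu_k)]$. The picked locations are $s$-separated. It therefore suffices to simulate this process up to time 1 using only pairs of the form $(i,X_i)$.

Give each point independent uniform variables $\tau_i,\xi_i\in[0,1]$. Let $\lambda_i(\tau)$ be the sum of $p_{iv}$ over the pairs with index $i$ that are live just before time $\tau$. Put
$$\sigma_i(\tau)=\exp\Big(-\int_0^\tau\lambda_i\Big).$$
At time $\tau_i$, the simulation picks $(i,X_i)$ if the point is present, the pair is live, and $\xi_i\le\sigma_i(\tau_i)$.

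Fix a feasible history of picks and their times in $[0,1]$. It determines all the functions $\lambda_i$ and $\sigma_i$. The simulation produces this history exactly when two things hold: each picked point has the prescribed time and location and passes its test, and each other point fails the rule evaluated along the history. These are separate conditions on the independent triples $(X_i,\tau_i,\xi_i)$.

A pair $(i,v)$ picked at time $\tau$ contributes density $p_{iv}\sigma_i(\tau)=p_{iv}\sigma_i(1)$, since $\lambda_i$ vanishes afterwards. An unpicked point contributes probability $1-\int_0^1\lambda_i\sigma_i=\sigma_i(1)$. The history therefore has density
$$\Big(\prod_{(i,v)\text{ picked}}p_{iv}\Big)\exp\Big(-\int_0^1\sum_i\lambda_i\Big),$$
which is also its density in the continuous-time procedure. □

We also need a tail comparison of a standard kind (see Bentkus [3]), whose proof we include.

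LEMMA 11. *If $W$ is a sum of independent indicators and has mean $\mu$, then $\Pr[W>k]\le e\,\pi_k(\mu)$.*

PROOF. Assume $\mu>0$, and let $Z$ be Poisson with mean $\mu$. A convex function $g$ satisfies $g(z)\ge g(0)+z(g(1)-g(0))$ at every integer $z$. Replacing the indicators one at a time by Poisson variables of the same mean therefore gives $\mathsf E[g(W)]\le\mathsf E[g(Z)]$.

The Poisson tail $F(j)=\Pr[Z\ge j]$ is log-concave on the integers. With $\theta=F(k+2)/F(k+1)\in(0,1)$, it follows that $F(j)\le F(k+1)\theta^{j-k-1}$ for every integer $j$. Let $b=\lfloor1/(1-\theta)\rfloor$. Then
$$b\Pr[W>k]\le\mathsf E[(Z-k-1+b)^+]=\sum_{j\ge k+2-b}F(j)\le\frac{F(k+1)}{(1-\theta)\theta^{b-1}} .$$
The function $bx(1-x)^{b-1}$ increases on $[0,1/b]$, and $1-\theta\in(1/(b+1),1/b]$. Hence $b(1-\theta)\theta^{b-1}\ge(1+1/b)^{-b}\ge1/e$. □

THEOREM 12. *For arbitrary discrete pdfs, we can sample a $(16,3,e)$-competitive hierarchy in polynomial time. In particular, $\mathsf E[H_{3k}]\le44\,\mathsf E[OPT_k]$ for every $k$.*

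PROOF. Given $s$ and $Q$, run the procedure independently of the world, obtaining locations $v_1,v_2,\dots$. For each $j$ in turn, merge the unused cells of $Q$ that meet $B(v_j,s)$ into a cell $E_j$. Keep the remaining cells of $Q$ unchanged. The resulting partition $P$ has radius at most $s+D$.

Fix the picks, and consider the first $k$ of them (or all, if there are fewer). Let $W$ count the indices $i$ for which $(i,X_i)$ is live after these picks. Then $W$ is a sum of independent indicators and has mean $\mu_k$. Any other present point either has one of the at most $k$ picked indices or lies in one of $E_1,\dots,E_k$. Thus $\mathrm{occ}(P)\le2k+W$. By Lemmas 11 and 10,
$$\Pr[\mathrm{occ}(P)>3k]\le e\,\mathsf E[\pi_k(\mu_k)]\le e\Pr[\mathrm{pack}_s(X)>k].$$
Now apply Lemma 2 with $a=1$. □

## 5. HIERARCHIES FOR UNCERTAIN K-MEANS AND K-MEDIAN

In this section, replace the maximum in Definitions 1 and 2 by the sum of distances, or of squared distances, over all present points. For fixed centers, linearity makes these objectives easier than $k$-center [6]. For our question the order is reversed.

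THEOREM 13. *For all $\alpha,\kappa\ge1$, there is a point probability input on the line for which no hierarchy, deterministic or random, is $(\alpha,1,\kappa)$-competitive for $k$-median or for $k$-means. The guarantee fails already at $k=2$.*

PROOF. Again take $\ell>2\alpha$. Group $j\in[L]$ has $n_j=(6L^2)^j$ points at each location of $\Gamma_j$, each present with probability $\epsilon_j>0$. Choose these probabilities to decrease so quickly that, for every $j$,
$$3\sum_{i>j}n_i\epsilon_i<\frac{\epsilon_j^{3n_j}}{\kappa L}.$$
Let $j$ be bad with probability at least $1/L$.

Suppose that no point of a later group is present. Under either objective, centers at $j$ and $z_j$ then cost at most
$$n_j+3L^2\sum_{i<j}n_i\le2n_j .$$
Hence $\Pr[OPT_2>2n_j]<\epsilon_j^{3n_j}/(\kappa L)$.

Suppose instead that $j$ is bad and all of group $j$ is present. In any cover by two clusters, one cluster contains two locations at distance at least $\ell$, each holding at least $n_j$ points. This cluster costs at least $n_j\min(\ell,\ell^2/2)=n_j\ell>2\alpha n_j$. Hence $\Pr[H_2>2\alpha n_j]\ge\epsilon_j^{3n_j}/L$, contradicting (1) at $r=2n_j$. □

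## 6. EXTENSIONS

**Quantiles of the Hindsight Cost.** To estimate $OPT_k$ we do not need the partitions to be nested, and the constant improves.

THEOREM 14. *For point probabilities or identical pdfs, and any $k$, we can compute in deterministic polynomial time a step function $\phi$ such that the $k$-center hindsight cost satisfies*
$$\Pr[OPT_k>12r]\le\phi(r)\le\Pr[OPT_k>r]\qquad\text{for all }r\ge0 .$$
*Consequently, the mean and every quantile of $OPT_k$ can be approximated within a factor 12.*

PROOF. Apply Theorem 7 with $s=2r$ and with $Q$ consisting of singletons. Let $\phi(r)=\Pr[\mathrm{occ}(P)>k]$. The partition has radius at most $12r$, which gives the first inequality. Theorem 7 and (2) give the second.

For point probabilities, the cells are occupied independently, so $\phi(r)$ is a tail of a sum of independent indicators and can be computed by convolution. For identical pdfs, use a dynamic program over the cells that records the number of points placed and the number of cells occupied. The partition changes only when $4r$ or $12r$ reaches a distance in $V$. So $\phi$ is right-continuous and has $O(|V|^2)$ steps.

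Integrating gives $\int_0^\infty\phi\le\mathsf E[OPT_k]\le12\int_0^\infty\phi$. For $\delta\in[0,1)$, let $r^*$ be the least $r\ge0$ with $\phi(r)\le\delta$. Then the least $r\ge0$ with $\Pr[OPT_k>r]\le\delta$ lies in $[r^*,12r^*]$. □

Any factor below 2 is NP-hard to achieve, even for certain data [14].

**Counting with Slack.** Independent sets in a graph cannot be counted approximately in polynomial time unless $RP=NP$ [9]. Theorem 7 shows that slack in the separation distance removes this obstacle. Let $i_t(G)$ be the number of independent sets of size $t$ in $G$. Let $G^{12}$ be the graph joining vertices at distance at most 12 in $G$.

COROLLARY 15. *For any graph $G$, we can compute in deterministic polynomial time a disjoint union of cliques $J$ on the same vertices such that*
$$i_t(G^{12})\le i_t(J)\le i_t(G)\qquad\text{for every }t .$$

PROOF. Use the shortest path metric, with a large finite distance between components. Apply Theorem 7 to $t$ uniformly distributed points, with $s=1$ and $Q$ consisting of singletons. The partition does not depend on $t$. Let its cells be the cliques of $J$. They have diameter at most 12, which gives the first inequality. The second is the inequality $\Pr[\mathrm{occ}(P)\ge t]\le\Pr[\mathrm{pack}_1(X)\ge t]$, multiplied by $|V|^t/t!$. □

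**Open Problems.** We have not determined the optimal constants. The best factor in Theorem 8 lies between 96 and $3+2\sqrt2$, the bound for certain data [2]. The best polynomial-time factor in Theorem 14 lies between 12 and 2, assuming $P\ne NP$. Theorems 9 and 13 exploit events of very small probability, and do not exclude a constant factor *in expectation* with exactly $k$ clusters. That question remains open, as does the analogue of Theorem 8 for $k$-median and $k$-means with identical pdfs.
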